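\documentclass[11pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{The Monge-Amp\`ere energy as a squared distance in optimal transport and K\"ahler geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Berman's stability estimates for optimal transport are expressed through Aubin's energy $I$ of a pair of potentials, which is known to satisfy a quasi-triangle inequality. We show that $\sqrt I$ is bi-Lipschitz equivalent to a geodesic distance, and we find the sharp constant $(n+1)/4$ in the underlying inequality. On a compact K\"ahler manifold the distance is that of Calabi's Dirichlet metric, whose completion is thereby identified with the space of measures of finite energy. The equivalence extends to cost functions satisfying Loeper's condition, including the squared distance on the round sphere, and fails for all others. The proof localizes the energy to convex cells. It also gives an exact one-dimensional formula for the best constant in Aubin's inequality, for general costs and continuous densities.
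\end{abstract}

\maketitle

\section{Introduction}

The error in an approximate solution of a Monge-Amp\`ere equation is usually measured in a norm fixed in advance. Since the equation is degenerate, such estimates require regularity of the solution or lose an exponent. In Berman's analysis of semi-discrete optimal transport \cite{Be}, both kinds of estimate pass through one intrinsic quantity, the functional $I$ that Aubin introduced in K\"ahler geometry \cite{Au}. In this paper we ask whether $I$ itself measures a distance.

\subsection{Background}

Let $X$ and $Y$ be the closures of bounded domains in $\R^n$, with $Y$ convex, and let $\nu=g\,dy$ be a probability measure on $Y$. Throughout, $g\ge0$ is a Borel function which is positive almost everywhere. Every $\mu\in\cP(X)$ is the Monge-Amp\`ere measure $(\nabla\phi^*)_*\nu$ of a convex potential $\phi$, unique up to a constant. For measures $\mu_0,\mu_1$ with potentials $\phi_0,\phi_1$, set
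\begin{align}
J(\phi_0,\phi_1)&:=\int_Y(\phi_1^*-\phi_0^*)\,d\nu+\int_X(\phi_1-\phi_0)\,d\mu_0,\label{eq:J}\\
I(\mu_0,\mu_1)&:=J(\phi_0,\phi_1)+J(\phi_1,\phi_0)=\int_X(\phi_1-\phi_0)\,d(\mu_0-\mu_1).\label{eq:I}
\end{align}
Thus $J(\phi_0,\phi_1)$ is the amount by which $\phi_1$ fails to solve the Kantorovich dual problem for $\mu_0$. The results of \cite{Be} come from bounding $I$ below by a power of $\|\nabla\phi_0-\nabla\phi_1\|_{L^2}$ and above by the Wasserstein distance $W_1$. One ingredient is \emph{Aubin's inequality} $I\le(n+1)J$, valid when $g$ is constant.

Formally, $I$ is the energy of the segment from $\phi_0$ to $\phi_1$ for the Riemannian metric
\begin{equation}\label{eq:hess}
\|u\|_\phi^2=\int_X\langle(\nabla^2\phi)^{-1}\nabla u,\nabla u\rangle\,d\mu,
\end{equation}
the Hessian of the Kantorovich functional. This metric degenerates severely, so a curved path might be far shorter than the segment. To make the question precise without any regularity, put
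\[
\dd(\mu,\mu'):=\inf\Big\{\sum_{j=1}^m\sqrt{I(\mu_{j-1},\mu_j)}:\ m\ge1,\ \mu_j\in\cP(X),\ \mu_0=\mu,\ \mu_m=\mu'\Big\}.
\]
This is the largest pseudo-metric below $\sqrt I$. Hence $\sqrt I$ is bi-Lipschitz equivalent to some metric if and only if $I\le C\dd^2$ for a constant $C$.

\subsection{Comparison of the energy with a distance}

\begin{thm}\label{thm:quad}
\emph{(Quadratic cost)} Assume that $g$ is constant. Then, for all $\mu_0,\mu_1\in\cP(X)$,
\begin{equation}\label{eq:main}
J(\phi_0,\phi_1)\le\frac{n+1}{4}\,\dd(\mu_0,\mu_1)^2,\qquad\text{and hence}\qquad \dd^2\le I\le\frac{n+1}{2}\,\dd^2 .
\end{equation}
The constant $(n+1)/4$ is attained, for every $X$ and $Y$. Moreover, $\dd$ is a geodesic metric on $\cP(X)$ which induces the weak topology.
\end{thm}

For a general density the inequalities hold with $n+1$ replaced by $(n+1)\sup g/\inf g$. If $g^{1/(N-n)}$ is concave for some $N>n$, it may be replaced by $N+1$. No power $I^\alpha$ with $\alpha>1/2$ is equivalent to a metric (Lemma \ref{lem:length}). The theorem locates the best constant in $I\le C\dd^2$ within a factor of two; we do not know its exact value for $n\ge2$.

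As an illustration, let $\mu_{h_0},\mu_{h_1},\dots$ be discretizations converging weakly to $\mu$. Then
\[
\sqrt{I(\mu,\mu_{h_0})}\le\sqrt{\tfrac{n+1}{2}}\,\sum_{j\ge0}\sqrt{I(\mu_{h_j},\mu_{h_{j+1}})},
\]
and each term on the right is a finite sum computed from two discrete solutions. A quasi-triangle inequality would give this only with weights growing in $j$.

There is a complex counterpart. Let $(M,\omega)$ be a compact connected K\"ahler manifold of dimension $n$ and volume $V=\int\omega^n$. Let $\mathcal H$ be the space of smooth $\phi$ with $\omega_\phi:=\omega+dd^c\phi>0$. The analog of \eqref{eq:hess} is Calabi's \emph{Dirichlet metric} \cite{CZ}
\[
\|u\|_\phi^2:=\frac nV\int_M du\wedge d^cu\wedge\omega_\phi^{n-1}
\]
on $\mathcal H/\R$. Denote its path length distance by $\dd_\omega$. The functionals $I$ and $J$ are recalled in Section \ref{sec:kahler}.

\begin{thm}\label{thm:kahler}
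\emph{(K\"ahler case)} On $\mathcal H/\R$ we have
\[
J\le\frac{n+1}{4}\,\dd_\omega^2,\qquad \dd_\omega^2\le I\le\frac{n+1}{2}\,\dd_\omega^2,
\]
and the constant $(n+1)/4$ is optimal on every $(M,\omega)$. The map $\phi\mapsto V^{-1}\omega_\phi^n$ identifies the completion of $(\mathcal H/\R,\dd_\omega)$ with the space of probability measures of finite energy, endowed with the strong topology.
\end{thm}

\subsection{General cost functions}\label{sub:general}

We write $b=-c$ for the negative of the cost and treat two settings together.

\begin{itemize}
\item[(E)] $X,Y\subset\R^n$ are closures of bounded domains, with $\partial X$ smooth and $\partial Y$ Lipschitz. The function $b$ is smooth near $X\times Y$, $\det b_{xy}\ne0$, and the maps $b_x(x,\cdot)$ and $b_y(\cdot,y)$ are injective. The sets $b_y(X,y)$ are convex. We put $Y_x:=b_x(x,Y)$ and let $e_x:Y_x\to Y$ be the inverse map.
\item[(R)] $X=Y$ is a closed connected Riemannian $n$-manifold and $b=-\mathrm{dist}^2/2$. We let $Y_x\subset T_xX$ be the closure of the injectivity domain and put $e_x:=\exp_x$.
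\end{itemize}

Potentials, $I$, $J$ and $\dd$ are defined as before, with $b(x,y)$ in place of $x\cdot y$ (Section \ref{sub:pot}). \emph{Loeper's condition} reads:
\begin{itemize}
\item[(L)] for all $x,x'\in X$ and $h\in\R$, the set $\{p\in Y_x:\ b(x',e_xp)-b(x,e_xp)\le h\}$ is convex.
\end{itemize}
In setting (E) it holds if and only if all the sets $Y_x$ are convex and the weak Ma-Trudinger-Wang (MTW) condition holds \cite{MTW,Lo,KM}.

Let $g_x(p):=g(e_xp)\,|\det De_x(p)|$ be the density of $\nu$ as seen from $x$. Assuming (L), let $\Lambda$ and $K_1$ be the least constants, possibly infinite, such that
\begin{align}
g_x(p_1)&\le\Lambda\int_0^1r^n g_x(p_r)\,dr,\label{eq:Lambda}\\
\int_0^1r^{n-1}g_x(p_r)\,dr&\le K_1\int_0^1(1-r)\,r^{n-1}g_x(p_r)\,dr\label{eq:K1}
\end{align}
for all $x\in X$ and all segments $p_r=(1-r)p_0+rp_1$ in $Y_x$. Both constants equal $n+1$ if each $g_x$ is constant. Both are at most $N+1$ if $r^{n-N}g_x(p_r)$ is non-increasing along all segments. In setting (E), both are finite if $g$ lies between two positive constants.

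\begin{thm}\label{thm:general}
\emph{(General cost)} If \emph{(L)} holds and $\Lambda<\infty$, then for all potentials $\phi_0,\phi_1,\chi$,
\begin{equation}\label{eq:tri}
\Big|\sqrt{J(\phi_0,\chi)}-\sqrt{J(\phi_1,\chi)}\Big|\le\frac{\sqrt\Lambda}{2}\,\dd(\mu_0,\mu_1).
\end{equation}
In particular $J\le\frac\Lambda4\dd^2$ and $\dd^2\le I\le\frac\Lambda2\dd^2$, and $\dd$ is a geodesic metric inducing the weak topology. If \emph{(L)} fails, then no power of $I$ is equivalent to a metric.
\end{thm}

The same method computes the constant in Aubin's inequality.

\begin{thm}\label{thm:const}
\emph{(Best constant)} Let $K$ be the least constant such that $I(\mu_0,\mu_1)\le K\,J(\phi_0,\phi_1)$ for all pairs of measures. If \emph{(L)} fails, then $K=\infty$. If \emph{(L)} holds, then $K\le K_1$, with equality when $g$ is continuous.
\end{thm}

For example, take $b=x\cdot y+\epsilon x_1^2y_2^2$ on the unit balls, with $|\epsilon|$ small and $g$ constant. Then $\det b_{xy}=1$ and
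\[
b(x',e_xp)-b(x,e_xp)=(x'-x)\cdot p+\epsilon(x_1'-x_1)^2p_2^2 .
\]
So $K=\Lambda=n+1$ when $\epsilon\ge0$, while $K=\infty$ when $\epsilon<0$.

The equivalence of $\sqrt I$ with a metric is not a formal consequence of Aubin's inequality: the constant in $I\le C\dd^2$ admits no bound in terms of $K$ (Remark \ref{rem:doubling}). The condition $\Lambda<\infty$ is sufficient for the equivalence, and we do not claim that it is necessary.

\subsection{Closed manifolds}

\begin{cor}\label{cor:riem}
In setting \emph{(R)}, let $\nu$ be the normalized volume measure.
\begin{enumerate}
\item $K\ge n+1$, with equality if and only if $X$ is flat. In that case \eqref{eq:main} holds.
\item On the round sphere, $K\ge2n$, and both $K$ and $\Lambda$ are at most $n+1+\frac{\pi^2}{6}(n-1)$.
\item If some sectional curvature is negative, then no power of $I$ is equivalent to a metric.
\end{enumerate}
\end{cor}

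\subsection{Proofs by localization}

In the K\"ahler case the argument is short. The gradient of $\phi\mapsto J(\phi,\chi)$ for the Dirichlet metric is $\phi-\chi$, and its squared length is at most $(n+1)J(\phi,\chi)$. Hence $\sqrt{J(\cdot,\chi)}$ is Lipschitz.

For a general cost there is no complexification, and the set of potentials need not be convex. We join $\phi_0$ to $\phi_1$ through the functions $\max(\phi_0+s,\phi_1)$, which are potentials for every cost. This writes $I$ and $J$ as integrals over the subdifferentials at points where the two branches meet. Under (L) these cells are convex. The induced density is the determinant of a quadratic form on directions orthogonal to the cell, and the MTW condition says precisely that this form is concave along the cell. This concavity replaces the positivity of mixed Monge-Amp\`ere terms. The converse statements follow by blowing up at a point of $X$.

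\subsection{Comparison with previous results}

The quasi-triangle inequality for $I$ is due to Berman, Boucksom, Eyssidieux, Guedj and Zeriahi \cite[Thm 1.8]{BBEGZ}. Boucksom and Jonsson \cite{BJ} develop the resulting quasi-metric space and recall that, by general metrization theory, some small power of a quasi-metric is equivalent to a metric. Theorem \ref{thm:kahler} gives the optimal power and identifies the metric. The Dirichlet metric was studied by Calamai and Zheng \cite{CZ}. The completions of the Mabuchi and Calabi metrics were found in \cite{Da} and \cite{CR}; we have not found the Dirichlet case in the literature. The two identities behind Theorem \ref{thm:kahler} are classical, and the new point is to use them along arbitrary paths.

For positive continuous weights, Aubin's inequality holds with a constant depending on the weight, by Han and Li \cite{HL}. Theorem \ref{thm:const} determines that constant in the real setting. The stability theory that followed \cite{Be} compares potentials and maps in fixed norms; see \cite{DM,GMT,KLM} and, for sharp recent estimates, \cite{LM}. Some of those estimates hold on all compact manifolds \cite{KLM}. By Theorem \ref{thm:general}, the two-sided estimates considered here cannot.

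Loeper \cite{Lo} showed that the MTW condition is necessary for continuity of optimal maps. Convexity of the set of potentials requires the stronger condition of non-negative cross-curvature \cite{FKM2}. The reduction to segments is in the spirit of the localization lemma of \cite{KLS}. For a convex function on $\R^n$, the link between quasi-symmetry of its Bregman divergence and quasi-metrics appears in \cite{FM}. The distinction between a quasi-metric and one equivalent to a length metric underlies the strong $A_\infty$ weights of \cite{DS}.

\subsection{Organization}

Section \ref{sec:prel} contains preliminaries and Section \ref{sec:kahler} treats the K\"ahler case. The upper bounds in Theorems \ref{thm:quad}, \ref{thm:general} and \ref{thm:const} are proved in Section \ref{sec:upper}, and the sharpness and necessity statements in Section \ref{sec:lower}. The final section deals with closed manifolds.

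\section{Preliminaries}\label{sec:prel}

\subsection{Potentials}\label{sub:pot}

In both settings $Y_x$ is the closure of its interior. The map $e_x$ is a diffeomorphism from this interior onto an open set of full measure, and $b_x(x,e_xp)=p$ there. For continuous functions $\phi$ on $X$ and $\psi$ on $Y$, put
\[
\phi^*(y):=\max_{x\in X}\,\big(b(x,y)-\phi(x)\big),\qquad \psi^*(x):=\max_{y\in Y}\,\big(b(x,y)-\psi(y)\big).
\]
A \emph{potential} is a function of the form $\psi^*$. Potentials are uniformly Lipschitz. For almost every $y$ the first maximum is attained at a unique point $T_\phi(y)$, and the Monge-Amp\`ere measure of $\phi$ is $(T_\phi)_*\nu$. Every $\mu\in\cP(X)$ is the Monge-Amp\`ere measure of a potential, unique up to a constant \cite[Ch. 5 and 10]{Vi}.

Set $G_\phi(x,y):=\phi(x)+\phi^*(y)-b(x,y)\ge0$. Formula \eqref{eq:J} can be written
\begin{equation}\label{eq:gap}
J(\phi_0,\phi_1)=\int_YG_{\phi_1}(T_{\phi_0}y,y)\,d\nu\ge0 .
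\end{equation}
This makes sense for all continuous $\phi_0,\phi_1$. It is continuous under uniform convergence, because unique maximizers are. If $I(\mu_0,\mu_1)=0$, then $T_{\phi_0}=T_{\phi_1}$ almost everywhere, so $\mu_0=\mu_1$. Also $I\le CW_1$ by \eqref{eq:I}. Finally, \eqref{eq:J} gives, for continuous $\chi$,
\begin{equation}\label{eq:three}
J(\phi_0,\chi)=J(\phi_0,\phi_1)+J(\phi_1,\chi)+\int(\chi-\phi_1)\,d(\mu_0-\mu_1).
\end{equation}

\subsection{Segments of measures}\label{sub:seg}

Let $\phi_s$ be the potential of $\mu_s:=(1-s)\mu_0+s\mu_1$, and put
\[
F(s):=\int(\phi_s-\phi_0)\,d(\mu_0-\mu_1).
\]
By \eqref{eq:I},
\begin{equation}\label{eq:IF}
I(\mu_s,\mu_{s'})=(s'-s)\big(F(s')-F(s)\big).
\end{equation}
So $F$ is non-decreasing, with $F(0)=0$ and $F(1)=I(\mu_0,\mu_1)$. For $D(s):=J(\phi_s,\chi)$, formula \eqref{eq:three} gives
\[
D(s')-D(s)=J(\phi_{s'},\phi_s)+(s'-s)\int(\chi-\phi_s)\,d(\mu_1-\mu_0).
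\]
The first term on the right lies between $0$ and \eqref{eq:IF}. Hence $D$ is Lipschitz, and at continuity points of $F$,
\begin{equation}\label{eq:Dprime}
D'(s)=\int(\chi-\phi_s)\,d(\mu_1-\mu_0).
\end{equation}
Taking for $\chi$ a potential on the segment and integrating, we get, for all $s,s'\in[0,1]$,
\begin{equation}\label{eq:JF}
J(\phi_{s'},\phi_s)=\int_s^{s'}\big(F(r)-F(s)\big)\,dr.
\end{equation}

\begin{lem}\label{lem:length}
If $I\le C\dd^2$, then $\dd$ is a geodesic metric inducing the weak topology. For $\alpha>1/2$, the function $I^\alpha$ is never equivalent to a metric.
\end{lem}

\begin{proof}
By \eqref{eq:IF} and the Cauchy-Schwarz inequality, a segment of measures is a continuous curve of $\dd$-length at most $\sqrt{I(\mu_0,\mu_1)}$. So $\dd$ is a length metric. Since $\dd^2\le I\le CW_1$ and $\cP(X)$ is weakly compact, $\dd$ induces the weak topology. A compact length space is geodesic.

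Next, cut a segment into $m$ equal pieces. By \eqref{eq:IF} the sum of $I^\alpha$ over the pieces is at most $m^{\max(1-2\alpha,-\alpha)}I(\mu_0,\mu_1)^\alpha$, which tends to zero.
\end{proof}

\begin{lem}\label{lem:quasi}
Suppose that $Q\ge1$ and $I(\mu,\mu'')\le Q\big(I(\mu,\mu')+I(\mu',\mu'')\big)$ for all triples of measures. Then $K\le4Q^2$.
\end{lem}

\begin{proof}
Write $I=F(1)$ and take $s=1/(2Q)$. By \eqref{eq:IF}, $I\le Q\,(sI+I-F(s))$, so $I-F(s)\ge I/(2Q)$. By \eqref{eq:JF},
\[
J(\phi_0,\phi_1)=\int_0^1(I-F(r))\,dr\ge s\,(I-F(s))\ge\frac{I}{4Q^2}.\qedhere
\]
\end{proof}

\subsection{Consequences of Loeper's condition}

Condition (L) implies that $Y_x$ is convex (take $x'=x$). It also implies the weak MTW condition \cite{Lo}:
\begin{equation}\label{eq:MTW}
\frac{d^2}{dr^2}\,b_{xx}\big(x,e_x(p+r\eta)\big)(\xi,\xi)\ge0\qquad\text{whenever }\eta\cdot\xi=0 .
\end{equation}
We recall the argument for interior points $x$ and $p$; in setting (E) the remaining cases follow by continuity. Let $\eta\ne0$ and
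\[
f(x',r):=b(x',e_x(p+r\eta))-b(x,e_x(p+r\eta)).
\]
Near $x$, the set $\{f_r(\cdot,0)=0\}$ is a hypersurface through $x$ with normal $\eta$. On it $f_{rr}(\cdot,0)\ge0$, since (L) excludes strict local maxima in $r$. The function $f_{rr}(\cdot,0)$ and its gradient vanish at $x$. So its Hessian at $x$ is non-negative on $\eta^\perp$, which is \eqref{eq:MTW}.

In setting (E) we also use Loeper's maximum principle with the variables exchanged \cite[Thm 3.3, Remark 3.6]{FKM}. It states that, if the sets $Y_x$ and $b_y(X,y)$ are convex and \eqref{eq:MTW} holds, then
\begin{equation}\label{eq:dual}
x\mapsto b(x,y')-b(x,y)\ \text{ has convex sublevel sets in the coordinate }b_y(x,y),
\end{equation}
for all $y,y'\in Y$.

\section{Proof of Theorem \ref{thm:kahler}}\label{sec:kahler}

Put $MA(\phi)=V^{-1}\omega_\phi^n$, and let $E$ be the Monge-Amp\`ere energy, whose differential is $MA$. Define
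\[
J(\phi_0,\phi_1):=E(\phi_0)-E(\phi_1)+\int_M(\phi_1-\phi_0)\,MA(\phi_0),
\]
and let $I$ be its symmetrization. With $u=\phi_1-\phi_0$ and $a(t):=\|u\|^2_{\phi_0+tu}$, integration by parts gives $\frac{d^2}{dt^2}E(\phi_0+tu)=-a(t)$. Therefore
\begin{equation}\label{eq:a}
J(\phi_0,\phi_1)=\int_0^1(1-t)\,a(t)\,dt,\qquad I=\int_0^1a(t)\,dt .
\end{equation}
The segment has length $\int_0^1\sqrt a\,dt\le\sqrt I$, so $\dd_\omega^2\le I$. Since $\omega_{\phi_0+tu}\ge(1-t)\omega_{\phi_0}$, we have $a(t)\ge(1-t)^{n-1}a(0)$, and hence
\begin{equation}\label{eq:keyK}
\|\phi_1-\phi_0\|_{\phi_0}^2\le(n+1)\,J(\phi_0,\phi_1).
\end{equation}

Now fix $\chi\in\mathcal H$ and let $\phi_s$ be any smooth path in $\mathcal H$. Then
\[
\frac{d}{ds}J(\phi_s,\chi)=\int_M(\chi-\phi_s)\,\frac d{ds}MA(\phi_s)=\langle\phi_s-\chi,\dot\phi_s\rangle_{\phi_s}.
\]
By \eqref{eq:keyK}, the absolute value of this is at most $\sqrt{(n+1)J(\phi_s,\chi)}\,\|\dot\phi_s\|_{\phi_s}$. Thus $\sqrt{J(\cdot,\chi)}$ is $\frac12\sqrt{n+1}$-Lipschitz for $\dd_\omega$. It vanishes at $\chi$, so $J\le\frac{n+1}4\dd_\omega^2$. Symmetrizing gives the bound on $I$.

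\subsection*{The completion}
By \cite[Thm A]{BJ}, the measures of finite energy form a complete quasi-metric space. The quasi-metric defines the strong topology and extends $J$ from the dense subset of Monge-Amp\`ere measures of smooth $\omega$-psh functions. Such a function $\phi$ is the limit of $(1-\delta)\phi\in\mathcal H$. Since $J$ is comparable to $\dd_\omega^2$ on $\mathcal H$, the description of the completion follows.

\subsection*{Sharpness}
Write $\omega=dd^ch$ on a coordinate ball and put $\rho=\log|z|^2$. For small $\epsilon>0$ there is an $\omega$-psh function $\vartheta$, smooth away from the center, with $h+\vartheta=\epsilon\rho$ near the center. To get it, cut off $2\epsilon\rho$, take the regularized maximum with $\epsilon\rho-h-C$ on a smaller ball, and add the large constant $C$.

Near the center, replace $\vartheta$ by $f_i(\rho)-h$ for $i=0,1$. Here $f_i$ is smooth and convex, constant near $-\infty$, and equal to $\epsilon\rho$ where $\rho$ exceeds a fixed, sufficiently negative number. Arrange that $f_0'=0$ and $f_1'=\epsilon$ on an interval of length $L$, and that $f_0'=f_1'$ at distance more than one from this interval. For the resulting smooth $\omega$-psh functions $\phi_0,\phi_1$,
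\[
a(t)=c\int(f_1'-f_0')^2\big((1-t)f_0'+tf_1'\big)^{n-1}d\rho=c'L\,t^{n-1}+O(1),
\]
with $c,c'>0$ independent of $L$. So $J(\phi_1,\phi_0)=\int_0^1ta\,dt\sim c'L/(n+1)$, while the squared length of the segment is asymptotic to $4c'L/(n+1)^2$. Replacing $\phi_i$ by $(1-\delta)\phi_i$, and letting $\delta\to0$ and then $L\to\infty$, shows that $(n+1)/4$ is optimal. \qed

\section{Proof of the upper bounds}\label{sec:upper}

\subsection{The key inequalities}

The first inequality below is a finite difference form of \eqref{eq:keyK}. Note that $\phi_0+\theta u$ need not be a potential.

\begin{thm}\label{thm:key}
Assume \emph{(L)}. Let $\phi_0,\phi_1$ be potentials and $u=\phi_1-\phi_0$. If $\Lambda<\infty$, then for $0\le\theta<1$,
\begin{equation}\label{eq:key}
J(\phi_0,\phi_0+\theta u)\le\Lambda\,\big(-\theta-\log(1-\theta)\big)\,J(\phi_0,\phi_1).
\end{equation}
If $K_1<\infty$, then $I(\mu_0,\mu_1)\le K_1J(\phi_0,\phi_1)$.
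\end{thm}

The proof occupies Sections \ref{sub:red} to \ref{sub:est}.

\subsection{Reduction to finite maxima}\label{sub:red}

Since $J$ is continuous under uniform convergence, we may assume that
\[
\phi_0=\max_{i\in A}f_i,\qquad\phi_1=\max_{i\in B}f_i,\qquad f_i=b(\cdot,y_i)-\gamma_i,
\]
with $A$ and $B$ finite and disjoint. To approximate $\psi^*$ in this way, take the points $y_i$ sufficiently dense in $Y$ and $\gamma_i$ sufficiently close to $\psi(y_i)$.

In setting (R) we also require that $y_i$ lie outside the cut locus of $x$ whenever $f_i$ attains its respective maximum at $x$. This can be arranged as follows. For $0<\tau<1$,
\[
\tau\,b(x,y)=\max_z\Big(b(x,z)+\frac{\tau}{1-\tau}\,b(z,y)\Big),
\]
and each maximizer $z$ lies at the fraction $\tau$ of a minimizing geodesic from $x$ to $y$. Hence $\tau\psi^*=\tilde\psi^*$, where $\tilde\psi(z)=\min_y\big(\tau\psi(y)-\frac\tau{1-\tau}b(z,y)\big)$. The compact set of pairs $(x,z)$ which realize the maximum in $\tilde\psi^*$ is disjoint from the closed set of cut pairs. So all sufficiently fine approximations of $\tilde\psi^*$ have the required property, and we may take $\tau$ close to $1$.

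For $s\in\R$, put $f_i^s=f_i+s$ if $i\in A$ and $f_i^s=f_i$ if $i\in B$, and set
\[
\chi_s:=\max(\phi_0+s,\phi_1)=\max_if_i^s .
\]
Call $s$ \emph{regular} if, for every $S\subset A\cup B$ and $i_0\in S$, zero is a regular value of $(f_i^s-f^s_{i_0})_{i\in S\setminus\{i_0\}}$, both on the interior of $X$ and on $\partial X$. In setting (R) the map is considered on the open set where its components are smooth. By the theorems of Sard and Fubini, after an arbitrarily small change of the $\gamma_i$, almost every $s$ is regular.

\subsection{Decomposition into cells}

Fix a regular $s$. An index $i$ is \emph{active} at $x$ if $f_i^s(x)=\chi_s(x)$. Divide $X$ into \emph{strata} according to the set $S$ of active indices and according to whether $x\in\partial X$. Each stratum $Z$ is a submanifold, of dimension $j$ say. In setting (E), write $X=\{\rho\le0\}$ with $\rho$ a smooth defining function. Terms involving $\rho$ are to be omitted unless $Z\subset\partial X$.

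For $x\in Z$ and $i\in S$, put $p_i:=\nabla f_i(x)\in Y_x$. The vectors $p_i-p_{i_0}$ $(i\ne i_0)$ and $\nabla\rho(x)$ form a basis of the normal space $N_x$ of $Z$. Define the \emph{cell}
\[
C_x:=\{p\in Y_x:\ x\text{ maximizes }b(\cdot,e_xp)-\chi_s\}.
\]
It is an intersection of sets of the form appearing in (L), so it is compact and convex. It contains the points $p_i$, $i\in S$. By the first order condition at a maximum, each $p\in C_x$ can be written
\begin{equation}\label{eq:KKT}
p=\sum_{i\in S}\lambda_ip_i+\lambda\nabla\rho(x),\qquad\lambda_i\ge0,\quad\sum_{i\in S}\lambda_i=1,\quad\lambda\ge0 .
\end{equation}
In setting (R) we use here that $b(\cdot,e_xp)$ is touched from below at $x$ by a smooth function with gradient $p$. In that setting the $p_i$ are interior points of the convex set $Y_x$. Hence so is every $p\in C_x$, and $b$ is smooth near $(x,e_xp)$.

Thus $C_x$ lies in the $(n-j)$-dimensional affine space $p_{i_0}+N_x$, and the coefficients in \eqref{eq:KKT} are affine functions of $p$. Put
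\[
t(p):=\sum_{i\in S\cap B}\lambda_i\in[0,1].
\]
For almost every $y$, the maximizer $x=T_{\chi_s}y$ is unique and $y=e_xp$ for a unique $p\in C_x$. We then write $t(s,y):=t(p)$.

\begin{lem}\label{lem:cell}
There are functions $w=w_x\ge0$ on the cells $C_x$ such that, for every Borel function $\zeta\ge0$,
\begin{equation}\label{eq:area}
\int_{\{T_{\chi_s}\in Z\}}\zeta(t(s,y))\,d\nu(y)=\int_Z\int_{C_x}\zeta(t(p))\,w(p)\,g_x(p)\,d\mathcal H^{n-j}(p)\,d\mathcal H^j(x).
\end{equation}
Moreover, $r^{-j}\,w(q+r(p-q))$ is non-increasing in $r\in(0,1]$ for all $p,q\in C_x$.
\end{lem}

\begin{proof}
Given $p\in C_x$, with coefficients as in \eqref{eq:KKT}, the function
\[
\sum_{i\in S}\lambda_if_i^s+\lambda\rho-b(\cdot,e_xp)
\]
has a critical point at $x$. Let $\mathbf W(p)$ be its Hessian there and $W(p)$ the restriction of $\mathbf W(p)$ to $T_xZ$. Put $w=\det W$, with $w=1$ if $j=0$.

On $Z$ the function above equals $\chi_s-b(\cdot,e_xp)$, which is minimal at $x$. Hence $W\ge0$. The terms of $W$ coming from $f_i^s$ and $\rho$ are affine in $p$. The remaining term is $-b_{xx}(x,e_xp)$ restricted to $T_xZ$. It is concave on $C_x$ by \eqref{eq:MTW}, because every direction within $C_x$ is orthogonal to $T_xZ$. So $W$ is concave and non-negative, and for $j\ge1$ the function $w^{1/j}$ is concave. This proves the monotonicity.

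Next consider the map $(x,\lambda_i,\lambda)\mapsto y$, where $x\in Z$ and $y$ is defined by
\[
b_x(x,y)=\sum_{i\in S}\lambda_i\nabla f_i(x)+\lambda\nabla\rho(x).
\]
Differentiating (in normal coordinates, in setting (R)) gives
\[
b_{xy}\,\dot y=\mathbf W\dot x+\dot p,\qquad\dot x\in T_xZ,\quad\dot p:=\sum\dot\lambda_ip_i+\dot\lambda\nabla\rho\in N_x .
\]
With respect to the splitting $T_xZ\oplus N_x$, the right hand side is block triangular, with diagonal blocks $W$ and the identity. The Jacobian is therefore $w/|\det b_{xy}|=w\,|\det De_x|$. Almost every $y$ with $T_{\chi_s}y\in Z$ has exactly one preimage with $p\in C_x$, and almost every other $y$ has none. So \eqref{eq:area} is the area formula.
\end{proof}

Call a stratum, and its cells, \emph{mixed} if $S$ meets both $A$ and $B$. On a mixed cell, $t$ takes both values $0$ and $1$.

\subsection{Integration over $s$}

For almost every $y$, the points $x_0=T_{\phi_0}y$ and $x_1=T_{\phi_1}y$ are defined. Put $s_0(y)=u(x_0)$ and $s_1(y)=u(x_1)$. Then
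\begin{equation}\label{eq:s0s1}
s_0-s_1=G_{\phi_1}(x_0,y)+G_{\phi_0}(x_1,y)\ge0 .
\end{equation}
The function $\beta(s):=\chi_s^*(y)$ is Lipschitz. For $s\ge s_0$, the unique maximizer of $b(\cdot,y)-\chi_s$ is $x_0$, and $\beta(s)=\phi_0^*(y)-s$. For $s\le s_1$ it is $x_1$, and $\beta(s)=\phi_1^*(y)$.

\begin{lem}\label{lem:env}
For almost every $(s,y)$ we have $\beta'(s)=t(s,y)-1$. Moreover, for almost every $(s,y)$, the point $x=T_{\chi_s}y$ lies in a mixed stratum if and only if $s_1<s<s_0$.
\end{lem}

\begin{proof}
We may assume that $s$ is regular and different from $s_0$ and $s_1$, that $\beta'(s)$ exists, and that $x$ is the unique maximizer. By the implicit function theorem there is a smooth curve $x(s')$ with $x(s)=x$, along which the active set of $\chi_{s'}$ remains $S$. If $x\in\partial X$, the curve can be taken in $\partial X$. Freezing the coefficients in \eqref{eq:KKT}, we have
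\[
\beta(s')\ge b(x(s'),y)-\sum_{i\in S}\lambda_if_i(x(s'))-(1-t)s',
\]
with equality at $s'=s$. By \eqref{eq:KKT}, the derivative of the right hand side at $s$ is $t-1$. This proves the first statement.

If $s>s_0$, then $x=x_0$ and $u(x)<s$, so $S\subset A$. Conversely, suppose that $S\subset A$. Then $u(x)<s$ and $\chi_s=\phi_0+s$ near $x$. We claim that $x$ maximizes $b(\cdot,y)-\phi_0$ globally. This gives $x=x_0$, and hence $s>s_0$.

In setting (R), the vector $p$ is a convex combination of the $p_i$, $i\in S$. These belong to the cell of $\phi_0$ at $x$, which is convex by (L), and the claim follows. In setting (E), the point $x$ is a strict local maximum of $b(\cdot,y)-\phi_0$. By \eqref{eq:dual}, this function has convex superlevel sets in suitable coordinates, so the maximum is global.

In the same way, $S\subset B$ if and only if $s<s_1$.
\end{proof}

Define a measure $\sigma$ on $[0,1]$ by
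\[
\int\zeta\,d\sigma:=\int_Y\int_{s_1(y)}^{s_0(y)}\zeta(t(s,y))\,ds\,d\nu(y).
\]
By Lemmas \ref{lem:cell} and \ref{lem:env}, $\sigma$ is a superposition of the measures
\begin{equation}\label{eq:sigmaC}
\sigma_C:=t_*\big(w\,g_x\,\mathcal H^{n-j}|_C\big),
\end{equation}
where $C=C_x$ runs over the mixed cells. The next lemma replaces \eqref{eq:a}.

\begin{lem}\label{lem:sigma}
For $0\le\theta\le1$,
\[
I(\mu_0,\mu_1)=\int d\sigma,\qquad J(\phi_0,\phi_1)=\int(1-t)\,d\sigma,\qquad J(\phi_0,\phi_0+\theta u)\le\int(\theta-t)_+\,d\sigma .
\]
\end{lem}

\begin{proof}
The first identity follows from \eqref{eq:gap} and \eqref{eq:s0s1}. The second follows from
\[
\int_{s_1}^{s_0}(1-t)\,ds=\beta(s_1)-\beta(s_0)=\phi_1^*(y)-\phi_0^*(y)+u(x_0)=G_{\phi_1}(x_0,y).
\]

For the inequality, note that $(\phi_0+\theta u)(x)=\chi_s(x)-(1-\theta)s$ when $s=u(x)$. Hence
\[
(\phi_0+\theta u)^*(y)\le\sup_s\beta_\theta(s),\qquad\beta_\theta(s):=\beta(s)+(1-\theta)s .
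\]
The function $\beta_\theta$ is non-decreasing for $s\le s_1$ and non-increasing for $s\ge s_0$. In between, its derivative is $t-\theta$. Since $\beta_\theta(s_0)=\phi_0^*(y)-\theta u(x_0)$, we obtain
\[
G_{\phi_0+\theta u}(x_0,y)=(\phi_0+\theta u)^*(y)-\beta_\theta(s_0)\le\int_{s_1}^{s_0}(\theta-t)_+\,ds .
\]
Now integrate over $y$.
\end{proof}

\subsection{Estimates on a cell}\label{sub:est}

Let $C$ be a mixed cell. We may assume that it has full dimension $l:=n-j\ge1$, since otherwise $\sigma_C=0$. Choose $q_0,q_1\in C$ with $t(q_0)=0$ and $t(q_1)=1$.

The density of $\sigma_C$ at $\tau\in(0,1)$ is
\[
a(\tau)=\frac{1}{|\nabla t|}\int_{C\cap\{t=\tau\}}w\,g_x\,d\mathcal H^{l-1}.
\]
The cone over this slice with apex $q_1$ is contained in $C$. Parametrize it by $p'=q_1+r(p-q_1)$, with $p$ in the slice. The volume element is $(1-\tau)|\nabla t|^{-1}r^{l-1}\,dr\,d\mathcal H^{l-1}(p)$. Also $1-t(p')=r(1-\tau)$ and $w(p')\ge r^jw(p)$. Using \eqref{eq:Lambda},
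\[
\int(1-t)\,d\sigma_C\ge\frac{(1-\tau)^2}{|\nabla t|}\int_{C\cap\{t=\tau\}}w(p)\int_0^1r^ng_x(p')\,dr\,d\mathcal H^{l-1}(p)\ge\frac{(1-\tau)^2}{\Lambda}\,a(\tau).
\]
Since $\int_0^\theta(\theta-\tau)(1-\tau)^{-2}d\tau=-\theta-\log(1-\theta)$, it follows that
\begin{equation}\label{eq:cell1}
\int(\theta-t)_+\,d\sigma_C\le\Lambda\big(-\theta-\log(1-\theta)\big)\int(1-t)\,d\sigma_C .
\end{equation}

Next use polar coordinates about $q_0$. Let $p_r$, $0\le r\le1$, be a maximal segment of $C$ starting at $q_0$. Along it $t(p_r)\le r$. The induced measure is proportional to $v(r)\,r^{n-1}g_x(p_r)\,dr$, where $v(r)=r^{-j}w(p_r)$ is non-increasing. For $0<R\le1$, inequality \eqref{eq:K1} on the subsegment $[p_0,p_R]$ gives
\[
\int_0^Rr^{n-1}g_x(p_r)\,dr\le K_1\int_0^R\Big(1-\frac rR\Big)r^{n-1}g_x(p_r)\,dr\le K_1\int_0^R\big(1-t(p_r)\big)r^{n-1}g_x(p_r)\,dr .
\]
The function $v$ is a superposition of indicator functions of intervals $(0,R)$. Therefore
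\begin{equation}\label{eq:cell2}
\int d\sigma_C\le K_1\int(1-t)\,d\sigma_C .
\end{equation}

Inequalities \eqref{eq:cell1} and \eqref{eq:cell2} are linear in the measure, so they hold for $\sigma$. With Lemma \ref{lem:sigma}, this proves Theorem \ref{thm:key}. \qed

\subsection{Proof of the inequalities in Theorems \ref{thm:quad} and \ref{thm:general}}

Let $\mu_s$, $\phi_s$, $F$ and $D(s)=J(\phi_s,\chi)$ be as in Section \ref{sub:seg}, with $\chi$ a potential. Fix $s\in(0,1)$ at which $F$ is differentiable, and put $v=\chi-\phi_s$. For $\lambda\in\R$ and small $\theta>0$, let $s'=s+\lambda\theta$. By \eqref{eq:three} and \eqref{eq:Dprime},
\[
0\le J(\phi_{s'},\phi_s+\theta v)=J(\phi_{s'},\phi_s)+J(\phi_s,\phi_s+\theta v)+\lambda\theta^2D'(s).
\]
By \eqref{eq:JF}, the first term on the right is $\frac12F'(s)\lambda^2\theta^2+o(\theta^2)$. By \eqref{eq:key}, the second is at most $\frac12\Lambda D(s)\theta^2+o(\theta^2)$. Letting $\theta\to0$ gives
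\[
F'(s)\lambda^2+2D'(s)\lambda+\Lambda D(s)\ge0\qquad\text{for all }\lambda\in\R .
\]
Hence $D'^2\le\Lambda DF'$ almost everywhere. Since $D$ is Lipschitz and $F$ is monotone,
\[
\big|\sqrt{D(1)}-\sqrt{D(0)}\big|\le\frac{\sqrt\Lambda}2\int_0^1\sqrt{F'}\,ds\le\frac{\sqrt\Lambda}2\sqrt{I(\mu_0,\mu_1)} .
\]
Summing along a chain proves \eqref{eq:tri}. Taking $\chi=\phi_1$ gives $J\le\frac\Lambda4\dd^2$, and symmetrizing gives $I\le\frac\Lambda2\dd^2$. Lemma \ref{lem:length} supplies the statements about $\dd$.

For Theorem \ref{thm:quad}, apply this with $b=x\cdot y$ on a closed ball containing $X$. Condition (L) holds and $g_x=g$. Enlarging $X$ does not change $I$ or $J$ and can only decrease $\dd$. So \eqref{eq:main} holds on $X$, as do the weighted versions stated after the theorem. \qed

\section{Sharpness and necessity}\label{sec:lower}

\subsection{Filling in a section}

Let $\psi$ be a continuous function on $Y$ with $\psi=\psi^{**}$, that is, a supremum of functions $b(x',\cdot)+\mathrm{const}$. Fix $x\in X$ and put
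\[
H:=\psi-b(x,\cdot),\qquad h_0:=\min_YH,\qquad V(h):=\nu(H<h).
\]
For $h\ge h_0$, set $\psi^h:=\max(\psi,b(x,\cdot)+h)$ and $\phi^h:=(\psi^h)^*$. Let $\mu^h$ be the Monge-Amp\`ere measure of $\phi^h$.

\begin{lem}\label{lem:fill}
For $h_0\le h<h'$,
\begin{align*}
J(\phi^{h'},\phi^h)&=(h'-h)V(h')-\int_h^{h'}V(r)\,dr,\\
J(\phi^h,\phi^{h'})&\le\int_h^{h'}V(r)\,dr-(h'-h)V(h).
\end{align*}
\end{lem}

\begin{proof}
We have $(\phi^h)^*=\psi^h$ and $\phi^h(x)=-h$. Almost everywhere, $T_{\phi^h}=x$ on $\{H<h\}$ and $T_{\phi^h}=T_{\psi^*}$ on $\{H\ge h\}$. So \eqref{eq:gap} gives
\[
J(\phi^{h'},\phi^h)=\int_{\{H<h'\}}(H-h)_+\,d\nu,
\]
which is the first formula. The second follows from \eqref{eq:J}, because $\int(\psi^{h'}-\psi^h)\,d\nu=\int_h^{h'}V(r)\,dr$, $\phi^{h'}\le\phi^h$ and $\mu^h(\{x\})\ge V(h)$.
\end{proof}

\subsection{Sharpness of the constant $(n+1)/4$}

In the setting of Theorem \ref{thm:quad}, choose interior points $x\in X$ and $y_0\in Y$. Take $\psi(y)=x\cdot y+\epsilon|y-y_0|$ with $\epsilon$ small. Then $V(h)=ch^n$ for small $h$. By Lemma \ref{lem:fill}, $I(\mu^h,\mu^{h'})\le(h'-h)(V(h')-V(h))$. Using fine chains,
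\[
\dd(\mu^0,\mu^h)^2\le\Big(\int_0^h\sqrt{V'(r)}\,dr\Big)^2=\frac{4n}{(n+1)^2}\,ch^{n+1},\qquad J(\phi^h,\phi^0)=\frac{n}{n+1}\,ch^{n+1}.
\]
So this pair gives equality in the first inequality of \eqref{eq:main}. This completes the proof of Theorem \ref{thm:quad}. \qed

\subsection{Blowing up at a point}

Assume from now on that $K<\infty$. We do not assume (L). Apply $J(\phi^h,\phi^{h_0})\le(K-1)J(\phi^{h_0},\phi^h)$ and Lemma \ref{lem:fill}. This gives, for every $h\in\R$ and $y\in Y$,
\begin{equation}\label{eq:section}
\big(h-H(y)\big)\,\nu(H<h)\le K\int_Y(h-H)_+\,d\nu .
\end{equation}

Fix an interior point $x\in X$, a point $x'\in X$, and a number $h$ such that the zero set of $H_0:=b(x',\cdot)-b(x,\cdot)-h$ is $\nu$-null. This excludes only countably many $h$. Put
\[
U=U_h:=\{p\in\operatorname{int}Y_x:\ H_0(e_xp)<0\},\qquad\nu_x:=g_x\,dp .
\]

\begin{lem}\label{lem:blow}
Let $P$ be a convex polytope with non-empty interior, and let $\ell$ be a non-constant affine function with $\ell\ge0$ on $P$. Then, for every $q\in P\cap\overline U$,
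\begin{equation}\label{eq:blow}
\ell(q)\,\nu_x(P\cap U)\le K\int_{P\cap U}\ell\,d\nu_x .
\end{equation}
\end{lem}

\begin{proof}
Let $\Gamma(p)=\max_i(\xi_i\cdot p+\gamma_i)$ be a finite maximum of affine functions. Put $x_i^\epsilon=x+\epsilon\xi_i$, or $x_i^\epsilon=\exp_x(\epsilon\xi_i)$ in setting (R). Define
\[
\psi_\epsilon:=\max\Big(b(x',\cdot)-h,\ \max_i\big(b(x_i^\epsilon,\cdot)+\epsilon\gamma_i\big)\Big),\qquad H_\epsilon:=\psi_\epsilon-b(x,\cdot).
\]
The functions $H_\epsilon/\epsilon$ are uniformly bounded below. As $\epsilon\to0$, they converge to $\Gamma(p)$ at $e_xp$ for $p\in U$, and to $+\infty$ on $\{H_0>0\}$.

Apply \eqref{eq:section} to $H_\epsilon$ at level zero, with $y=e_xq$ and $q\in U$. Fatou's lemma and dominated convergence give
\[
-\Gamma(q)\,\nu_x\big(U\cap\{\Gamma<0\}\big)\le K\int_U(-\Gamma)_+\,d\nu_x .
\]
By continuity of $\Gamma$ this extends to $q\in\overline U$. Finally, write $P=\bigcap_i\{\ell_i\le0\}$ with $\ell_i$ affine, take $\Gamma=-\ell+m\max(0,\max_i\ell_i)$, and let $m\to\infty$.
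\end{proof}

\subsection{Conclusion of the proof of Theorems \ref{thm:general} and \ref{thm:const}}

\subsubsection*{A finite $K$ implies \emph{(L)}}
Suppose that $\overline U$ is not convex. By Motzkin's theorem \cite[Thm 2.1.30]{Ho}, some point has two nearest points $q_0\ne q_1$ in $\overline U$. So there is an open ball, disjoint from $\overline U$, with $q_0$ and $q_1$ on its boundary.

Let $P_\epsilon$ be the convex hull of $q_0$ and a cube of side $\epsilon$ centered at $q_1$. Apart from $q_0$, the points of $P_\epsilon$ outside the ball converge uniformly to $q_1$ as $\epsilon\to0$. For a suitable constant $C$, the function
\[
\ell_\epsilon(p)=(q_1-p)\cdot(q_1-q_0)+C\epsilon
\]
is non-negative on $P_\epsilon$. It satisfies $\ell_\epsilon(q_0)\ge|q_1-q_0|^2$, and it tends to zero uniformly on $(P_\epsilon\cap U)\setminus\{q_0\}$. Also $\nu_x(P_\epsilon\cap U)>0$, because $U$ is open and $q_1\in\overline U$. This contradicts \eqref{eq:blow}.

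Hence $\overline{U_h}$ is convex for all but countably many $h$. The set in (L) at level $h$ is the intersection of these convex sets over the admissible levels above $h$. So (L) holds for interior $x$, and by continuity for all $x\in X$.

If a positive power of $I$ is equivalent to a metric, then $I$ satisfies a quasi-triangle inequality. Lemma \ref{lem:quasi} then gives $K<\infty$, so (L) holds. This completes the proof of Theorem \ref{thm:general}.

\subsubsection*{The value of $K$}
Theorem \ref{thm:key} gives $K\le K_1$ under (L). For the converse, let $g$ be continuous and $K<\infty$. Take $x'=x$ and $h=1$, so that $U=\operatorname{int}Y_x$, and let $p_0\ne p_1$ lie in $U$.

Apply \eqref{eq:blow} with $q=p_0$ to the pyramid with apex $p_0$ whose base is an $(n-1)$-cube of side $\epsilon$, centered at $p_1$ and orthogonal to $p_1-p_0$. Take $\ell$ equal to $1$ at the apex and $0$ on the base. Dividing by the volume of the pyramid and letting $\epsilon\to0$ gives \eqref{eq:K1} with $K$ in place of $K_1$. By continuity this extends to all $x\in X$ and $p_0,p_1\in Y_x$. Hence $K_1\le K$. \qed

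\begin{rem}\label{rem:doubling}
Let $X=Y=[0,1]$ and $b=xy$. Following Kahane \cite{Ka}, divide the mass of each triadic interval among its three subintervals in the proportions $\frac14,\frac12,\frac14$. Let $g_m$ be the density obtained after $m$ generations. Adjacent triadic intervals of equal length have masses within a factor of two. So the $g_m$ are uniformly doubling, and $K\le K_1$ stays bounded.

On the other hand, $I(\delta_0,\delta_1)=1$. Along the segment from $\delta_0$ to $\delta_1$, the value of $I$ between two measures is the length of the interval swept by the cell boundary times its $\nu$-mass. Therefore
\[
\dd(\delta_0,\delta_1)\le\int_0^1\sqrt{g_m}\,dy=\Big(\frac{1+2^{-1/2}}{\sqrt3}\Big)^m\longrightarrow0 .
\]
\end{rem}

\section{The Riemannian setting}

We prove Corollary \ref{cor:riem}. Up to a constant factor, $g_x$ is now the Jacobian of $\exp_x$. We use two results of Loeper. At $p=0$, the left hand side of \eqref{eq:MTW}, for orthonormal $\xi$ and $\eta$, is a positive multiple of the sectional curvature of their span \cite{Lo}. Condition (L) holds on the round sphere \cite{Lo2}. The first result and Theorem \ref{thm:general} give (3).

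\subsection*{Flat manifolds}
Taking $p_0=p_1$ in \eqref{eq:K1} shows that $K_1\ge n+1$, so $K\ge n+1$. If $X=\R^n/\Gamma$ is flat, then $g_x$ is constant and $Y_x$ is a convex Dirichlet cell. Moreover,
\[
b(x',e_xp)-b(x,e_xp)=\max_{\gamma\in\Gamma}\Big((\gamma x'-x)\cdot p-\tfrac12|\gamma x'-x|^2\Big)
\]
is convex in $p$. So (L) holds and $K=\Lambda=n+1$.

Conversely, suppose that $K=n+1$. Then (L) holds, so the sectional curvature is non-negative. Inequality \eqref{eq:K1} becomes
\[
\int_0^1\big(n-(n+1)r\big)\,r^{n-1}g_x(p_r)\,dr\ge0 .
\]
Take $p_r=\epsilon(1-r)v$ and use $g_x(p)/g_x(0)=1-\frac16\mathrm{Ric}(p,p)+O(|p|^3)$. The weight $(n-(n+1)r)r^{n-1}$ has integral zero and changes sign once, from positive to negative. So its integral against the decreasing function $(1-r)^2$ is positive. It follows that $\mathrm{Ric}(v,v)\le0$ for all $v$. Hence $X$ is flat, which proves (1).

\subsection*{The round sphere}
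On the unit sphere, $Y_x$ is the ball of radius $\pi$, and $g_x$ is proportional to
\[
\Big(\frac{\sin|p|}{|p|}\Big)^{n-1}=\prod_{k\ge1}h_k(p)^{n-1},\qquad h_k(p):=1-\frac{|p|^2}{k^2\pi^2}.
\]
Each $h_k$ is concave, with $1-k^{-2}\le h_k\le1$ on $Y_x$. Along a segment, therefore,
\[
r\,\frac{d}{dr}h_k(p_r)\le h_k(p_r)-h_k(p_0)\le k^{-2}h_k(p_r).
\]
Summing logarithmic derivatives shows that $r^{n-N}g_x(p_r)$ is non-increasing for $N=n+\frac{\pi^2}{6}(n-1)$. Hence $\Lambda$ and $K=K_1$ are at most $N+1$.

Finally, on a short radial segment starting at $\partial Y_x$, the function $g_x(p_r)$ is asymptotically proportional to $r^{n-1}$. So \eqref{eq:K1} forces $K\ge2n$. This proves (2). \qed

\begin{rem}
According to the recent preprint \cite{OAI}, the weak MTW condition on a closed manifold implies convexity of the injectivity domains and the global support property, and hence (L). That result is not used above. It would allow (L) to be replaced by the weak MTW condition in setting (R).
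\end{rem}

\end{document}
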